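# Regret Minimization and PAC Reinforcement Learning: an Instance-Dependent Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

Worst-case regret bounds translate directly into sample complexity bounds for PAC reinforcement learning. Tirinzoni, Al-Marjani and Kaufmann (2022) proved that this translation fails for instance-dependent bounds. We show that the two problems become equivalent, instance by instance and for every class of episodic MDPs, once the regret minimizer is offered an outside option of known value. Our main result is a black-box conversion that equips any regret minimizer with an adaptive stopping rule. A matching converse shows that it is lossless up to universal constants and the cost of evaluating a policy. The same conversion identifies the sample complexity of PAC RL with a mistake bound. In tabular MDPs, it shows that a bound sought by Wagenmaker et al. (2022) is attainable, up to one additive $1/\varepsilon^2$ term, when ties are counted as gaps of size $\varepsilon$. Finally, we characterize, up to one logarithmic factor, all instance-dependent regret bounds above $\sqrt T$ that are attainable on an arbitrary class.

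## 1. Introduction

We study how the regret of a learner in an episodic Markov decision process (MDP) relates to the number of episodes needed to identify a good policy in the same MDP. Let $\mathcal M$ be an MDP with horizon $H$ and initial state $s_1$, belonging to a known class $\mathfrak M$. We normalize rewards so that the return $G$ of an episode lies in $[0,1]$. We write $V^\pi$ for the expected return of a policy $\pi$, $V^\star=\max_\pi V^\pi$, and $\Delta(\pi)=V^\star-V^\pi$.

Our theorems assume nothing else about $\mathfrak M$. In the applications, a *tabular* MDP has $S$ states, $A\ge2$ actions and rewards in $[0,1/H]$. Its value gaps are $\Delta_h(s,a)=V_h^\star(s)-Q_h^\star(s,a)$.

An agent that plays $\pi^1,\dots,\pi^t$ incurs the regret $\mathcal R(t)=\sum_{i\le t}\Delta(\pi^i)$. In PAC RL (Fiechter, 1994), the agent also chooses a stopping time $\tau$ and returns a policy $\widehat\pi$. It is $(\varepsilon,\delta)$-PAC if $\Delta(\widehat\pi)\le\varepsilon$ with probability at least $1-\delta$ on every $\mathcal M\in\mathfrak M$.

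A regret minimizer becomes a PAC algorithm if we run it until its average regret is small and return one of the played policies (Jin et al., 2018). This requires knowing when the average regret is small, so it only applies to bounds known in advance. Instance-dependent guarantees have therefore been developed separately for regret (Simchowitz and Jamieson, 2019; Xu et al., 2021; Dann et al., 2021; Zhang et al., 2025) and for PAC RL (Wagenmaker et al., 2022; Tirinzoni et al., 2022; Al-Marjani et al., 2023; Narang et al., 2024; Kone and Jamieson, 2026).

Two negative results suggest that this separation is necessary. Wagenmaker et al. (2022) showed that low-regret exploration can be much slower than the best exploration. Tirinzoni et al. (2022) built an MDP with many tied actions in which the average regret becomes small after a number of episodes logarithmic in $SA$, while every PAC algorithm needs $\Omega(SA/\varepsilon^2)$ episodes. They concluded that instance-dependent PAC guarantees require their own analysis.

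**Contributions.** We show that a single modification restores an equivalence. We let the regret minimizer skip any round in exchange for a known reward $v$. Skipped rounds require no interaction with $\mathcal M$, so we can simulate a very long run with few episodes. If the learner skips most of that run, its worst-case guarantee proves that no policy is much better than $v$. The number of episodes it uses, on the other hand, is controlled by its instance-dependent guarantee.

Let $R(\mathcal M,v)$ be the expected regret with this option, over a number of rounds $T$ determined by the worst-case guarantee. Theorem 1 gives a PAC algorithm with
$$
\mathbb E[\tau]+\frac{\mathbb E[\mathcal R(\tau)]}{\varepsilon}\ \lesssim\ \frac{R(\mathcal M,0)+\sup_{v-V^\star\asymp\varepsilon}R(\mathcal M,v)}{\varepsilon}+\frac{\log(\log T/\delta)}{\varepsilon^2}.
$$
The algorithm does not know the right-hand side. The term $R(\mathcal M,0)/\varepsilon$ is what the classical conversion would suggest, and the supremum is what it omits. Theorem 2 proves the converse. Both theorems also hold for mistake bounds, which correspond to sample complexity alone.

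Our second contribution is a characterization of the instance-dependent regret bounds that are attainable on an arbitrary class (Theorem 6). For nested classes, it shows that adapting to the smallest correct class at no cost is possible exactly when PAC identification is possible at the geometric mean of the rates of the two classes involved.

## 2. The Quit-to-Stop Algorithm

A *learner* receives a number of rounds $T\ge16$ and a value $v\ge0$. In each round it either plays a policy for one episode or *quits* that round. Quitting is denoted by $\bot$. It yields the reward $V^\bot=v$ and no observation. The gap of round $t$ and the expected regret are
$$
g_t=\max\{v,V^\star\}-V^{\pi^t},\qquad R(\mathcal M,v)=\mathbb E\sum_{t=1}^Tg_t .
$$
We assume that the learner never quits when $v=0$ and always quits when $v>1$. Enforcing this increases no gap. Thus $R(\mathcal M,0)$ is the ordinary regret.

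Existing regret minimizers are learners in this sense. We run them on the MDP $\mathcal M^v$ in which $s_1$ has one more action, leading to one more state, with total reward $v$.

Fix $\varepsilon\in(0,1]$ and a weight $\theta\in[0,1]$. Let $\phi(g)=(\varepsilon+\theta g)\mathbb 1\{g>\varepsilon\}$. We define the *loss* of a learner and the *cost* of a PAC algorithm as
$$
L(\mathcal M,v)=\mathbb E\sum_{t=1}^T\phi(g_t),\qquad W(\mathcal M)=\mathbb E\big[\varepsilon\tau+\theta\,\mathcal R(\tau)\big].
$$
We always have $L\le2R$ and $\mathbb E[\tau]\le W/\varepsilon$.

For $\theta=0$, the quantity $L/\varepsilon$ counts mistakes, in the spirit of Kakade (2003), and $W/\varepsilon$ is the sample complexity. For $\theta=1$, the loss is within a factor of two of the lenient regret of Merlis and Mannor (2021). The cost then charges both time and regret, a trade-off studied in bandits by Degenne et al. (2019) and Qin and Russo (2024).

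**Trials.** A *trial with value $v$ and budget $n$* runs a fresh copy of the learner with value $v$. Only the rounds in which it does not quit use an episode of $\mathcal M$. Let $G_1,G_2,\dots$ be the returns of these episodes. The trial *fails*, and ends, after its $j$-th episode if
$$
j=n\qquad\text{or}\qquad\theta\sum_{i\le j}(v-G_i)>2\varepsilon n .
$$
It *passes* if the learner completes its $T$ rounds without a failure.

**The conversion.** Quit-to-Stop takes a learner, a risk $\delta\in(0,1)$ and an integer $m\ge1$. Let
$$
\delta'=\frac{\delta}{4\log_2T},\qquad n_0=\left\lceil\frac{2+\log(1/\delta')/m}{\varepsilon^2}\right\rceil .
$$
A *cycle* starts one copy of the learner with $v=0$, called the main run. It then performs one *phase* for each budget $n=n_0,2n_0,4n_0,\dots$ with $n\le T/2$.

- The **sampling rule** advances the main run to episode $2n$ and draws $\pi_n$ uniformly from the policies of episodes $n+1,\dots,2n$. It plays $\pi_n$ for $mn$ further episodes, with average return $\widehat V$. It then performs $m$ trials with value $v=\widehat V+4\varepsilon$ and budget $n$.
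- The **stopping rule** triggers if at least $m/2$ of these trials pass. If a cycle ends without stopping, an independent cycle begins.
- The **recommendation rule** returns $\widehat\pi=\pi_n$ and the interval $I=[\widehat V-\varepsilon,\widehat V+5\varepsilon]$.

The interval is a policy certificate in the sense of Dann et al. (2019). Calibrating a decision problem against a known reward goes back to the retirement option of Whittle (1980). Stopping on the basis of a regret minimizer's counts is used by lil'UCB (Jamieson et al., 2014). Comparing $V^\star$ with a threshold is studied, with a dedicated tabular algorithm, by Li and Cheung (2026). To our knowledge, using simulated quitting as a black-box stopping rule is new.

## 3. An Instance-dependent Analysis of Quit-to-Stop

Three values of the loss enter the analysis:
$$
L_0=L(\mathcal M,0),\qquad L_+=\sup_{2\varepsilon\le v-V^\star\le5\varepsilon}L(\mathcal M,v),\qquad L_{\max}=\sup_{v\le V^\star+5\varepsilon}L(\mathcal M,v).
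$$
The first measures the difficulty of finding a good policy, and the second that of ruling out a better one. The third only needs to satisfy a crude bound. Throughout, $C$ denotes a universal constant.

**Theorem 1 (From regret to PAC).** *Suppose $n_0\le T/2$. Let $\mathcal M$ be any MDP on which the learner satisfies*
$$
L_{\max}\le\frac{\varepsilon T}{128}\,(\delta')^{2/m}.\tag{1}
$$
*Then Quit-to-Stop stops almost surely. With probability at least $1-\delta$, the interval $I$ contains both $V^{\widehat\pi}$ and $V^\star$, so that $\Delta(\widehat\pi)\le6\varepsilon$. Moreover,*
$$
W(\mathcal M)\le C\,m\Big(L_0+L_++\frac1\varepsilon\Big)+C\,\frac{\log(1/\delta')}{\varepsilon}.
$$

**Theorem 2 (From PAC to regret).** *Every PAC algorithm can be converted into a learner with the following property. On each MDP $\mathcal M$ where the algorithm returns an $\varepsilon/3$-optimal policy with probability at least $1-1/T$,*
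$$
L_{\max}\le6\,W(\mathcal M)+C\,\frac{\log T}{\varepsilon}.
$$

To tune the conversion, suppose the learner has a worst-case guarantee $R\le\sqrt{KT}$. There are two natural choices.

- With $m=1$, condition (1) holds for some $T$ polynomial in $K$, $1/\varepsilon$ and $1/\delta$. A regret bound $c(\mathcal M)\log T$ at the values of $v$ in $L_0$ and $L_+$ then contributes $O(c(\mathcal M)\log(K/(\varepsilon\delta))/\varepsilon)$ to the sample complexity.
- With $m=\lceil2\log_2(1/\delta')\rceil$, condition (1) follows from $L_{\max}\le\varepsilon T/256$, and $n_0\le\lceil3/\varepsilon^2\rceil$. Now $T$ does not depend on $\delta$. An efficient learner gives a running time polynomial in $\log(1/\delta)$.

For $m=1$, neither theorem multiplies the instance-dependent term by more than a constant. Loss and cost are thus equivalent on each instance, up to constant factors in their values and in the accuracy, and up to the cost of evaluating a policy. In this correspondence, $T$ plays the role of a power of $1/\delta$.

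**Comparison to Tirinzoni et al. (2022).** In their counterexample, exploring tied actions takes many episodes but incurs no regret. Once $v\ge V^\star+2\varepsilon$, each of these episodes has a gap of at least $2\varepsilon$, so $L_+$ accounts for all of them. Theorem 1 shows that, apart from policy evaluation, no further correction is needed in any MDP. Theorem 2 shows that the correction cannot be avoided, since every PAC guarantee yields a guarantee with an outside option.

**Comparison to Wagenmaker et al. (2022).** Their separation shows that keeping the regret low can make identification slower. It concerns the difference between $\theta=1$ and $\theta=0$, and our equivalence holds for both. In particular, the case $\theta=0$ expresses the unrestricted sample complexity of PAC RL as a mistake bound, with no reference to stopping.

They also asked whether the sample complexity $\sum_{\Delta_h(s,a)>0}1/(\varepsilon\Delta_h(s,a))$, suggested by gap-dependent regret bounds, is attainable with a logarithmic dependence on $1/\delta$. Tirinzoni et al. (2022) answered negatively using ties. Applying Theorem 1 to the algorithm of Xu et al. (2021), as corrected by Zhang et al. (2025), shows that ties are the only obstacle, up to one additive term.

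**Corollary 3.** *There is a model-free, polynomial-time $(\varepsilon,\delta)$-PAC algorithm for tabular MDPs such that, for any deterministic policy $\pi^\star$ that is optimal at every state and stage,*
$$
\mathbb E[\tau]+\frac{\mathbb E[\mathcal R(\tau)]}\varepsilon\le\mathrm{poly}\Big(H,\log\frac{SA}\varepsilon\Big)\log\frac2\delta\left(\frac1{\varepsilon^2}+\sum_{h,s}\ \sum_{a\ne\pi^\star_h(s)}\frac1{\varepsilon\max\{\Delta_h(s,a),\varepsilon\}}\right).
$$

There are no further lower-order terms. For comparison, the bound for BPI-UCRL in Tirinzoni et al. (2022) charges $1/\varepsilon^2$ to each triplet visited by an optimal policy. The bound for MOCA in Wagenmaker et al. (2022) charges $1/\varepsilon^2$ to each triplet that is hard to reach. Suppose the horizon and the gaps are constant, and every policy spreads uniformly over $S\ge1/\varepsilon$ states. Both bounds are then $\Omega(S/\varepsilon^2)$, whereas Corollary 3 gives $\widetilde O(SA/\varepsilon+1/\varepsilon^2)$.

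**Conditional return gaps.** Tirinzoni et al. (2022) introduced the conditional return gap
$$
\widetilde\Delta_h(s,a)=\min_{\pi:\,p^\pi_h(s,a)>0}\ \max_{(s',\ell):\,p^\pi_\ell(s')>0}\big(V^\star_\ell(s')-V^\pi_\ell(s')\big),
$$
where $p^\pi$ denotes the visitation probabilities of a deterministic policy. They found no clear relation between it and the return gap of Dann et al. (2021),
$$
\overline{\mathrm{gap}}_h(s,a)=\Delta_h(s,a)\vee\frac1H\min_{\pi:\,\mathbb P^\pi(\mathcal B)>0}\mathbb E^\pi\Big[\sum_{\ell\le h}\Delta_\ell(s_\ell,a_\ell)\,\Big|\,\mathcal B\Big].
$$
Here $\mathcal B$ is the event that $(s,a)$ is visited at stage $h$ and some action up to that stage has a positive gap. The outside option supplies the relation.

**Proposition 4.** *Let $v=V^\star+x$ with $x>0$. For every reachable triplet of $\mathcal M$, the return gap computed in $\mathcal M^v$ and the conditional return gap computed in $\mathcal M$ satisfy*
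$$
\frac{x+\widetilde\Delta_h(s,a)}H\le\overline{\mathrm{gap}}_h(s,a)\le x+\widetilde\Delta_h(s,a).
$$

Consequently, a regret bound proportional to the sum of inverse return gaps controls $L_+$ through $H\sum_{s,a,h}1/(\widetilde\Delta_h(s,a)+\varepsilon)$. No minimal visitation probability appears.

Theorem 2, Corollary 3 and Proposition 4 are proved in Appendix A.

### 3.1 Proof of Theorem 1

The cost of an episode played with policy $\pi$ is $\varepsilon+\theta\Delta(\pi)$, and
$$
\varepsilon+\theta\Delta(\pi)\le2\varepsilon+\phi(\Delta(\pi)).\tag{2}
$$
We first analyze a single trial.

**Lemma 5.** *Consider a trial with value $v$ and budget $n\in[2/\varepsilon^2,T/2]$.*

*(a) If $v<V^\star-\varepsilon$, it passes with probability at most $2L(\mathcal M,v)/(\varepsilon T)$.*

*(b) If $v>V^\star+\varepsilon$ and $n\ge32L(\mathcal M,v)/\varepsilon$, it fails with probability at most $1/16$.*

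*(c) For every $v$, its expected cost is at most $4\varepsilon n+\theta n(V^\star-v)_+$.*

*Proof.* The trial is an initial segment of a complete run of the learner. Let $\Lambda=\sum_t\phi(g_t)$ be the realized loss of that run, and let $\sigma_i$ be the policy of its $i$-th episode.

(a) If the trial passes, the learner quits more than $T/2$ times. Each of these rounds has a gap larger than $\varepsilon$, so $\Lambda\ge\varepsilon T/2$. Markov's inequality gives the claim.

(b) Every episode now has a gap larger than $\varepsilon$, so $\Lambda=\sum_i(\varepsilon+\theta(v-V^{\sigma_i}))$. By Markov's inequality, $\Lambda<\varepsilon n$ with probability at least $31/32$. On this event there are fewer than $n$ episodes, and all partial sums of $\theta(v-V^{\sigma_i})$ are below $\varepsilon n$. A failure then requires the martingale $\sum_{i\le j}(V^{\sigma_i}-G_i)$ to exceed $\varepsilon n$ for some $j\le n$. By the maximal Azuma–Hoeffding inequality, this has probability at most $e^{-2\varepsilon^2n}\le e^{-4}<1/32$.

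(c) If $v>1$, no episode is played. Otherwise the trial ends after $j\le n$ episodes, with
$$
\theta\sum_{i\le j}(v-G_i)\le2\varepsilon n+1\le3\varepsilon n .
$$
Optional stopping gives $\mathbb E\big[\theta\sum_{i\le j}(v-V^{\sigma_i})\big]\le3\varepsilon n$. We conclude with $\Delta(\sigma_i)=(v-V^{\sigma_i})+(V^\star-v)$. ∎

**Progress.** Consider one cycle. For the analysis, extend its main run to $T$ episodes and draw $\pi_n$ for every budget $n$, whether or not phase $n$ is performed. Let $d_n$ be the expected loss of the main run in episodes $n+1,\dots,2n$. These blocks are disjoint, so
$$
\sum_nd_n\le L_0,\qquad\mathbb E\,\phi(\Delta(\pi_n))=\frac{d_n}n,\qquad\mathbb P(\Delta(\pi_n)>\varepsilon)\le\frac{d_n}{\varepsilon n}.\tag{3}
$$
In each phase, Hoeffding's inequality and the choice of $n_0$ give $|\widehat V-V^{\pi_n}|\le\varepsilon$, except with conditional probability at most $\delta'\le1/16$.

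Let $n^\star$ be the smallest budget that is at least $32L_+/\varepsilon$. It exists because the largest budget exceeds $T/4$, which is at least $32L_{\max}/\varepsilon$ by (1). It satisfies $n^\star\le\max\{n_0,64L_+/\varepsilon\}$.

Suppose a phase $n\ge n^\star$ is performed and $\Delta(\pi_n)\le\varepsilon$. If $\widehat V$ is accurate, then $v-V^\star\in[2\varepsilon,5\varepsilon]$. By Lemma 5(b) and Markov's inequality, more than half of the trials then fail with probability at most $1/8$. Hence the algorithm stops in this phase with conditional probability at least $3/4$.

Let $P_n$ be the probability that phase $n$ is performed. The last paragraph and (3) give
$$
P_{2n}\le\frac{d_n}{\varepsilon n}+\frac{P_n}4\qquad\text{for }n\ge n^\star.\tag{4}
$$
The same argument at the largest budget shows that a cycle ends without stopping with probability at most $1/32+1/4<1/2$. The expected number of cycles is therefore at most $2$.

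**Correctness.** Suppose $\widehat V$ is accurate and $v\ge V^\star-\varepsilon$. Then
$$
\widehat V-\varepsilon\le V^{\pi_n}\le V^\star\le\widehat V+5\varepsilon,
$$
so the interval is valid. If instead $v<V^\star-\varepsilon$, Lemma 5(a) and (1) show that each trial passes with probability $q\le(\delta')^{2/m}/64$. The trials are independent given $v$, so at least half of them pass with probability at most $2^mq^{m/2}\le\delta'$.

Each phase thus returns an invalid interval with conditional probability at most $2\delta'$. The expected number of phases is at most $2\log_2T$, so the total error probability is at most $\delta$.

**Cost.** Let $\Sigma=\sum_{n>n^\star}nP_n$. Multiplying (4) by $2n$ and summing gives $\Sigma\le2L_0/\varepsilon+(n^\star+\Sigma)/2$. The budgets up to $n^\star$ sum to at most $2n^\star$, so
$$
\sum_nnP_n\le3n^\star+\frac{4L_0}\varepsilon.\tag{5}
$$
Using (2) and (3), we bound the three contributions to the expected cost of a cycle.

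- The main run has $2n$ episodes, where $n$ is the last phase performed. It contributes at most $4\varepsilon\sum_nnP_n+L_0$.
- The evaluation in phase $n$ contributes at most $m(2\varepsilon nP_n+d_n)$.
- For the trials, note that $(V^\star-v)_+\le\Delta(\pi_n)+|\widehat V-V^{\pi_n}|$. The last term has conditional mean at most $1/(2\sqrt{mn})\le\varepsilon$. By Lemma 5(c), the trials in phase $n$ contribute at most $m(6\varepsilon nP_n+d_n)$.

By (5), the total is at most
$$
12m\varepsilon\sum_nnP_n+3mL_0\le36\,m\varepsilon n^\star+51\,mL_0 .
$$
Cycles are independent and identically distributed, so $W(\mathcal M)$ is at most twice this quantity. The theorem follows from the bound on $n^\star$ and from $m\varepsilon n_0\le(3m+\log(1/\delta'))/\varepsilon$. ∎

## 4. On the Attainable Regret Bounds

Small regret on one MDP can force large regret on another. The resulting trade-offs have been determined in particular settings, including multi-armed bandits (Lattimore, 2015), smooth bandits (Locatelli and Carpentier, 2018; Hadiji, 2019) and contextual bandits (Marinov and Zimmert, 2021). The general theory of Foster et al. (2021) concerns the worst-case regret over a class. We now characterize instance-dependent bounds on an arbitrary class.

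Fix $T$ and a function $B:\mathfrak M\to[\sqrt T,\infty]$.

- $B$ is **attainable** if some learner satisfies $R(\mathcal M,v)\le B(\mathcal M)$ for all $\mathcal M\in\mathfrak M$ and all $v$.
- $B$ is **certifiable** if for every $\varepsilon\in(0,1]$ there is an algorithm with the following property. On each $\mathcal M$ with $B(\mathcal M)\le\varepsilon T$, it returns an $\varepsilon$-optimal policy with probability at least $1-1/T$, and
$$
\mathbb E[\varepsilon\tau+\mathcal R(\tau)]\le B(\mathcal M).\tag{6}
$$

The second definition allows a different algorithm for each accuracy. It requires nothing of that algorithm outside the set $\{B\le\varepsilon T\}$.

**Theorem 6.** *Let $\mathfrak M$ be any class. If $B$ is attainable, then $CB\log T$ is certifiable. If $B$ is certifiable, then $CB\log T$ is attainable.*

*Both statements also hold for ordinary regret, that is, for $v=0$ only, if the term $\varepsilon\tau$ is removed from (6).*

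The proof is in Appendix B. The first implication follows from Theorem 1. For the second, we run the PAC algorithms from coarse to fine accuracy. From some unknown accuracy onward, their assumptions may be false. We control the damage by comparing their returns with the best value certified so far, an idea borrowed from regret balancing (Abbasi-Yadkori et al., 2020).

The last sentence of the theorem explains the role of the outside option. Ordinary regret corresponds to identification in which time is free, and the option puts a price on time.

**Corollary 7.** *Let $\mathfrak M_1\subset\dots\subset\mathfrak M_k$ and $1\le K_1\le\dots\le K_k$. Up to logarithmic factors, the following are equivalent.*

*(i) For every $T$, one learner has $R(\mathcal M,v)\le\sqrt{K_iT}$ for all $i$, all $\mathcal M\in\mathfrak M_i$ and all $v$.*

*(ii) For every $j$, $\varepsilon$ and $\delta$, some algorithm is $(\varepsilon,\delta)$-PAC on $\mathfrak M_j$ and satisfies, for all $i\le j$ and $\mathcal M\in\mathfrak M_i$,*
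$$
\mathbb E[\tau]+\frac{\mathbb E[\mathcal R(\tau)]}{\varepsilon}\le\frac{\sqrt{K_iK_j}}{\varepsilon^2}.
$$

*Proof.* Given (i), apply Theorem 1 with $\theta=1$, the second choice of $m$, and $T=\widetilde\Theta(K_j/\varepsilon^2)$.

Given (ii), let $B(\mathcal M)=\sqrt{K_iT}$ for the smallest $i$ with $\mathcal M\in\mathfrak M_i$. If the set $\{B\le\varepsilon T\}$ is nonempty, it equals $\mathfrak M_j$ for the largest $j$ with $K_j\le\varepsilon^2T$. For this $j$ we have $\sqrt{K_iK_j}/\varepsilon\le\sqrt{K_iT}$. A logarithmic multiple of $B$ is thus certifiable, and Theorem 6 applies. ∎

Knowing $V^\star$, or estimating it quickly, is known to help with model selection (Locatelli and Carpentier, 2018; Foster et al., 2019; Lee et al., 2021). Foster et al. (2020) asked how far this strategy extends. Corollary 7 shows that, when an outside option is available, every successful method contains such an estimator. It must yield a confidence interval for $V^\star$ that is valid on the large class and obtained quickly on the small one. This is the interactive counterpart of the adaptive confidence intervals studied by Low (1997).

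## 5. Discussion

We showed that instance-dependent regret bounds yield instance-dependent PAC guarantees when they are also evaluated on an MDP with one additional action. The conversion uses only the actions chosen by the learner, so the learner need not maintain confidence bounds. Theorems 1, 2 and 6 use only bounded returns and the ability to start independent episodes. They apply equally to partially observable problems and to contextual bandits with i.i.d. contexts.

The results have three limitations. First, the conversion needs a known worst-case bound to choose $T$. Second, it estimates $V^\star$, so it does not capture PAC algorithms that stop in fewer than $1/\varepsilon^2$ episodes. For the same reason, Theorem 6 only concerns bounds above $\sqrt T$. Third, the equivalence does not provide a formula for the optimal complexity of a stochastic MDP. It shows that upper and lower bounds on this complexity can be proved in whichever of the two settings is more convenient.

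## References

- Y. Abbasi-Yadkori, A. Pacchiano, M. Phan. Regret balancing for bandit and RL model selection. arXiv:2006.05491, 2020.
- A. Al-Marjani, A. Tirinzoni, E. Kaufmann. Towards instance-optimality in online PAC reinforcement learning. arXiv:2311.05638, 2023.
- C. Dann, L. Li, W. Wei, E. Brunskill. Policy certificates: towards accountable reinforcement learning. ICML, 2019.
- C. Dann, T. Marinov, M. Mohri, J. Zimmert. Beyond value-function gaps: improved instance-dependent regret bounds for episodic reinforcement learning. NeurIPS, 2021.
- R. Degenne, T. Nedelec, C. Calauzènes, V. Perchet. Bridging the gap between regret minimization and best arm identification, with application to A/B tests. AISTATS, 2019.
- C.-N. Fiechter. Efficient reinforcement learning. COLT, 1994.
- D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
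- D. Foster, A. Krishnamurthy, H. Luo. Model selection for contextual bandits. NeurIPS, 2019.
- D. Foster, A. Krishnamurthy, H. Luo. Open problem: model selection for contextual bandits. COLT, 2020.
- H. Hadiji. Polynomial cost of adaptation for X-armed bandits. NeurIPS, 2019.
- K. Jamieson, M. Malloy, R. Nowak, S. Bubeck. lil'UCB: an optimal exploration algorithm for multi-armed bandits. COLT, 2014.
- C. Jin, Z. Allen-Zhu, S. Bubeck, M. Jordan. Is Q-learning provably efficient? NeurIPS, 2018.
- S. Kakade. On the sample complexity of reinforcement learning. PhD thesis, University College London, 2003.
- C. Kone, K. Jamieson. Optimal posterior sampling for policy identification in tabular Markov decision processes. arXiv:2605.03921, 2026.
- T. Lattimore. The Pareto regret frontier for bandits. NeurIPS, 2015.
- J. Lee, A. Pacchiano, V. Muthukumar, W. Kong, E. Brunskill. Online model selection for reinforcement learning with function approximation. AISTATS, 2021.
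- Z. Li, W. C. Cheung. Pure exploration for a good policy in reinforcement learning with bandit feedback. arXiv:2605.23182, 2026.
- A. Locatelli, A. Carpentier. Adaptivity to smoothness in X-armed bandits. COLT, 2018.
- M. Low. On nonparametric confidence intervals. Annals of Statistics, 1997.
- T. Marinov, J. Zimmert. The Pareto frontier of model selection for general contextual bandits. NeurIPS, 2021.
- N. Merlis, S. Mannor. Lenient regret for multi-armed bandits. AAAI, 2021.
- A. Narang, A. Wagenmaker, L. Ratliff, K. Jamieson. Sample complexity reduction via policy difference estimation in tabular reinforcement learning. arXiv:2406.06856, 2024.
- C. Qin, D. Russo. Optimizing adaptive experiments: a unified approach to regret minimization and best-arm identification. arXiv:2402.10592, 2024.
- M. Simchowitz, K. Jamieson. Non-asymptotic gap-dependent regret bounds for tabular MDPs. NeurIPS, 2019.
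- A. Tirinzoni, A. Al-Marjani, E. Kaufmann. Optimistic PAC reinforcement learning: the instance-dependent view. arXiv:2207.05852, 2022.
- A. Wagenmaker, M. Simchowitz, K. Jamieson. Beyond no regret: instance-dependent PAC reinforcement learning. COLT, 2022.
- P. Whittle. Multi-armed bandits and the Gittins index. Journal of the Royal Statistical Society B, 1980.
- H. Xu, T. Ma, S. Du. Fine-grained gap-dependent bounds for tabular MDPs via adaptive multi-step bootstrap. COLT, 2021.
- H. Zhang, Z. Zheng, L. Xue. Q-learning with fine-grained gap-dependent regret. arXiv:2510.06647, 2025.

## Appendix A. Proofs of Section 3

### A.1 Proof of Theorem 2

For $v\le1$, the learner first runs the PAC algorithm. It then plays the output $\widehat\pi$ for $n=\lceil5\log(2T)/\varepsilon^2\rceil$ episodes, with average return $\widehat V$. In all remaining rounds it plays $\widehat\pi$ if $\widehat V\ge v$, and quits otherwise. The procedure is truncated after $T$ rounds.

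Let $v\le V^\star+5\varepsilon$. An episode with policy $\pi$ has loss at most $6\varepsilon+\theta\Delta(\pi)$, so the first part has expected loss at most $6W(\mathcal M)$.

With probability at least $1-2/T$, we have both $\Delta(\widehat\pi)\le\varepsilon/3$ and $|\widehat V-V^{\widehat\pi}|\le\varepsilon/3$. On this event the evaluation has loss at most $7\varepsilon n$. Every later round has a gap of at most $2\varepsilon/3$, hence no loss. The loss of a round is always at most $2$, so the complementary event contributes at most $4$. ∎

### A.2 Proof of Corollary 3

We use the following consequence of the regret bound for AMB (Xu et al., 2021), whose algorithm and proof were corrected by Zhang et al. (2025).

> There is a model-free, polynomial-time algorithm whose expected regret over $T$ episodes is at most $\iota\sum_{\Delta_h(s,a)>0}1/\Delta_h(s,a)$ in every tabular MDP with a unique optimal action at each state and stage. Here $1\le\iota\le\mathrm{poly}(H,\log(SAT))$.

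Their term for non-unique optimal actions vanishes in this case. Additive terms of order $SA\,\mathrm{poly}(H)$ are absorbed by the sum, since gaps are at most one.

Our learner breaks ties at random. For each triplet $z$ of $\mathcal M^v$, it draws an independent bonus $\xi_z$ uniformly from $[0,\eta]$, where $\eta=\varepsilon/(2H)$. It runs the algorithm above on the MDP $\mathcal M'$ obtained by adding these bonuses to the rewards. Optimal actions in $\mathcal M'$ are almost surely unique.

The cited analysis uses deterministic rewards and a common action set. Both can be arranged in the simulation.

- A random reward is rounded without bias to $\{0,1/H\}$. It is paid in an intermediate state, with a single action, that records this bit and the next state.
- Action sets are padded with copies of an existing action, and $1/H$ is added to the reward of every original action. Each copy then has a gap of at least $1/H$.

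After rescaling, these changes multiply $S$, $A$ and $H$ by constants and add $O(SAH^2)$ to the sum of inverse gaps. We absorb this into $\iota$.

Take $\theta=1$. The bonuses change every policy gap and every value gap by at most $\varepsilon/2$. A round with $g_t>\varepsilon$ therefore has a gap of at least $g_t/2$ in $\mathcal M'$. It follows that the loss is at most four times the regret in $\mathcal M'$. That regret is at most $2T$. Writing $\Delta'_z$ for the value gaps of $\mathcal M'$, we obtain
$$
L(\mathcal M,v)\le4\iota\sum_zE_z,\qquad E_z=\mathbb E\big[\min\{2T,1/\Delta'_z\}\,\mathbb 1\{\Delta'_z>0\}\big].
$$
Given all other bonuses, $\Delta'_z=(c-\xi_z)_+$ for some constant $c$. Hence
$$
E_z\le\frac1\eta\int_0^\eta\min\{2T,1/y\}\,dy\le\frac{2H(1+\log2T)}\varepsilon.\tag{7}
$$
We now bound each term.

- If $z$ has a gap $\Delta_z\ge\varepsilon$ in $\mathcal M$, then $E_z\le2/\Delta_z$, because the outside option decreases no gap.
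- For the other triplets with $a\ne\pi^\star_h(s)$, and for the two initial actions $\bot$ and $\pi_1^\star(s_1)$, we use (7).
- Any other action $\pi^\star_h(s)$ remains optimal in $\mathcal M'$ unless a second action at $(s,h)$ has a gap below $\varepsilon$. In that case we use (7) and charge it to this second action.

For every $v$, this gives
$$
L(\mathcal M,v)\le C\iota H\log(T)\Big(\frac1\varepsilon+\sum_{h,s}\sum_{a\ne\pi^\star_h(s)}\frac1{\max\{\Delta_h(s,a),\varepsilon\}}\Big).
$$
The expression in parentheses is at most $(SAH+1)/\varepsilon$. So some known $T=\mathrm{poly}(S,A,H,1/\varepsilon)$ ensures $L_{\max}\le\varepsilon T/256$ and $n_0\le T/2$. We conclude by Theorem 1, with the second choice of $m$ and with $\varepsilon/6$ in place of $\varepsilon$. ∎

### A.3 Proof of Proposition 4

Let $D$ be the smallest sum of value gaps of $\mathcal M$ along a path of positive probability from $s_1$ to $(s,a,h)$, including this last triplet. Let $\pi$ take the actions of a minimizing path at the states and stages of that path, and act optimally elsewhere. Then $\pi$ visits $(s,a,h)$ with positive probability, and each of its trajectories accumulates value gaps of at most $D$. Since $V_\ell^\star(s')-V_\ell^\pi(s')$ is the expected sum of the remaining value gaps, we get $\widetilde\Delta_h(s,a)\le D$.

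Conversely, take a policy attaining $\widetilde\Delta_h(s,a)$ and one of its paths to $(s,a,h)$. Each value gap on this path is at most $\widetilde\Delta_h(s,a)$. Hence $D\le H\widetilde\Delta_h(s,a)$ and $\Delta_h(s,a)\le\widetilde\Delta_h(s,a)$.

In $\mathcal M^v$, the gaps of the original initial actions increase by $x$, and the other gaps are unchanged. The event $\mathcal B$ is therefore simply the event of visiting $(s,a,h)$. The minimum in the definition of $\overline{\mathrm{gap}}$ equals $x+D$: it is at least this by the definition of $D$, and $\pi$ attains it. Both inequalities follow. ∎

## Appendix B. Proof of Theorem 6

### B.1 Attainable bounds are certifiable

Fix $\varepsilon$ and consider any $\mathcal M$ with $CB(\mathcal M)\log T\le\varepsilon T$. If there is none, there is nothing to prove. Otherwise, $B\ge\sqrt T$ implies $\varepsilon\ge C\log T/\sqrt T$.

Run Quit-to-Stop with accuracy $\varepsilon/6$, $\theta=1$, $\delta=1/T$ and $m=\lceil2\log_2(1/\delta')\rceil=O(\log T)$. For $C$ large enough, $n_0\le T/2$ and
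$$
L_{\max}\le2B(\mathcal M)\le(\varepsilon/6)\,T/256 .
$$
Theorem 1 therefore applies. It bounds $\mathbb E[\varepsilon\tau+\mathcal R(\tau)]$ by a universal constant times $(B(\mathcal M)+1/\varepsilon)\log T$. We conclude with $1/\varepsilon\le\sqrt T\le B(\mathcal M)$.

For ordinary regret, the classical conversion suffices. Perform $k=\lceil\log_2(2T)\rceil$ independent runs and draw one played policy uniformly from each. Play each drawn policy for $T$ episodes and return the empirically best one. The expected regret is at most $2kB(\mathcal M)$. By Markov's inequality, each drawn policy is $\varepsilon/2$-optimal with probability at least $1/2$. By Hoeffding's inequality, all estimates are within $\varepsilon/4$ with probability at least $1-1/(2T)$. The output is thus $\varepsilon$-optimal with probability at least $1-1/T$.

### B.2 Certifiable bounds are attainable

Let $\varepsilon_j=2^{-j}$, $J=\lfloor\frac12\log_2T\rfloor$ and $k=\lceil\log_2T\rceil$. Let $\mathbb A_j$ be the algorithm provided by certifiability at accuracy $\varepsilon_j$. We may assume $v\le1$.

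**The learner.** It maintains a policy $\bar\pi$, initially arbitrary, and a number $u$, initially $0$. It goes through levels $j=1,\dots,J$ and makes at most $k$ *attempts* at each.

An attempt runs a fresh copy of $\mathbb A_j$ and then plays its output $\pi$ for $n_j=\lceil\log T/\varepsilon_j^2\rceil$ episodes, with average return $\widehat V$. The attempt is aborted as soon as the sum of $u-G$ over all its episodes exceeds $13\varepsilon_jT$.

When an attempt completes, the level ends with two steps.

1. If $\widehat V-\varepsilon_j>u$, the learner sets $\bar\pi=\pi$ and $u=\widehat V-\varepsilon_j$.
2. If $v\ge u+3\varepsilon_j$, it quits in all remaining rounds. Otherwise it moves to the next level.

If all $k$ attempts of a level are aborted, or no level remains, the learner plays $\bar\pi$ in all remaining rounds. The procedure is truncated after $T$ rounds.

**Valid levels.** Fix $\mathcal M$ and write $B=B(\mathcal M)$. We may assume $B\le T/2$, since the regret is at most $T$. Let $j^\star$ be the largest $j\le J$ with $B\le\varepsilon_jT$. Since $B\ge\sqrt T$, we have $\varepsilon_{j^\star}T\le2B$. We call the levels $j\le j^\star$ *valid*, because the guarantees of $\mathbb A_j$ apply to $\mathcal M$ at these levels.

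We say that an *error* occurs at the end of an attempt in any of three cases:

- the attempt completes with $|\widehat V-V^\pi|>\varepsilon_j$;
- it completes at a valid level with $\Delta(\pi)>\varepsilon_j$;
- it is the $k$-th aborted attempt of a valid level.

Before the first error, $u\le V^{\bar\pi}\le V^\star$. Moreover, $V^\star\le u+3\varepsilon_j$ after a valid level $j$. If the learner quits at that point, then $v\ge V^\star$ and it incurs no further regret. Otherwise, since $u$ never decreases, from then on
$$
\max\{v,V^\star\}\le u+3\varepsilon_j.\tag{8}
$$
This inequality also holds initially, with $j=0$.

**Errors are rare.** Consider an attempt at a valid level that starts before any error. It has at most $T$ episodes. The expected sum of $\Delta(\pi^t)$ over them is at most
$$
B+T(\varepsilon_j+1/T)\le3\varepsilon_jT .
$$
By Markov's inequality, this sum exceeds $12\varepsilon_jT$ with probability at most $1/4$. The martingale with increments $V^{\pi^t}-G_t$ exceeds $\sqrt T\le\varepsilon_jT$ with probability at most $e^{-2}$. As $u\le V^\star$, the attempt is aborted with conditional probability at most $1/2$.

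The first error is thus of the third kind with probability at most $J2^{-k}\le J/T$. Errors of the first two kinds have probability at most $2/T^2$ and $1/T$ per attempt, and there are at most $kJ$ attempts. The rounds after the first error therefore contribute $O(\log^2T)$ to the expected regret.

**Regret at valid levels.** By (8) for level $j-1$, an episode at level $j$ has a gap of at most $\Delta(\pi^t)+6\varepsilon_j$. By (6), an attempt that starts before any error has conditional expected regret at most $6B+8\varepsilon_jn_j$. Each valid level has at most two such attempts in expectation. Since $\sum_{j\le J}1/\varepsilon_j\le2\sqrt T$, the valid levels contribute
$$
O\big(BJ+\sqrt T\log T\big)=O(B\log T).
$$

**Regret after the valid levels.** Suppose the learner completes level $j^\star$ without quitting. By (8), every later round before the first error has a gap of at most
$$
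3\varepsilon_{j^\star}+(u-V^{\pi^t}).
$$
The first term sums to at most $6B$. The second is nonpositive once the learner has committed to quitting or to $\bar\pi$. During an attempt at a level $j>j^\star$, the abort rule and optional stopping bound its expected sum by $13\varepsilon_jT+1\le14\varepsilon_jT$, whatever $\mathbb A_j$ does. These attempts contribute at most
$$
14k\sum_{j>j^\star}\varepsilon_jT\le28kB .
$$
Adding the three contributions gives $R(\mathcal M,v)=O(B\log T)$.

Finally, when $v=0$ the learner never quits, and the gap of each episode is exactly $\Delta(\pi^t)$. The argument then makes no use of the term $\varepsilon\tau$ in (6). This proves the statement for ordinary regret. ∎
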